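\documentclass[letterpaper, 10 pt, final]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage{cite}

\newcommand{\RH}{\frac{1}{z}\mathcal{RH}_\infty}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\partial\mathbb{D}}
\newcommand{\Dc}{\overline{\mathbb{D}}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nb}[1]{\|#1\|_{\mathcal{H}_\bullet}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\allowdisplaybreaks

\title{Approximation by Simple Poles: A Short Proof by Pole-Zero Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Convex formulations of optimal control become tractable once the unknown
transfer functions are confined to a finite dimensional space. The simple pole
approximation of Fisher, Hug, and D\"orfler obtains such a space from a finite
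set of stable poles that is closed under conjugation. Their main theorem states
that a stable, strictly proper, real rational transfer matrix can be
approximated in this space with $\mathcal{H}_2$ and $\mathcal{H}_\infty$ errors
at most proportional to the distance from its poles to the selected ones. The
number of selected poles must be at least the largest pole multiplicity. This
paper gives a short, self-contained proof, in which each principal part is
multiplied by one scalar filter that cancels its pole and inserts nearby simple
poles. Two further assumptions of the original theorem turn out to be
unnecessary, and the constants are explicit and independent of the pole
selection. The density and convergence rate theorems follow in a few lines. A
short analytic proof of the geometric bound for the Archimedes spiral, with the
original constant, is also provided.
\end{abstract}

\section{Introduction}\label{sec:intro}

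Parameterizations such as system level synthesis \cite{An19} turn optimal
feedback design into a convex problem over an infinite dimensional space of
stable transfer functions. To compute a solution one must pass to a finite
dimensional subspace, and to certify it one must know how well that subspace
approximates.

Fisher, Hug, and D\"orfler \cite{Fi22a} proposed the simple pole approximation
(SPA), which uses sums $\sum_{p\in\p}G_p/(z-p)$ over a prescribed finite set
$\p$. Their main theorem \cite[Theorem~1]{Fi22a} bounds the error in
approximating a stable, strictly proper, real rational $S$ by a constant times
a distance $D(\p)$ from the poles of $S$ to $\p$. Their density and convergence
rate results rest on this theorem, as do the suboptimality certificates of
\cite{Fi22b}.

The proof in \cite{Fi22a} approximates each power $(z-q)^{-j}$ in the partial
fraction expansion of $S$ separately, using the $j$ poles nearest to $q$. Two
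lemmas bound the error by a fourfold sum over indices and subsets, and a
corollary estimates that sum by repeated binomial expansion. The pieces are
then assembled, with different formulas for real and nonreal poles, and a
further computation shows that the result has real coefficients. Du and Li
\cite{Du24} sketch a continuous time version along the same lines. We know of
no simpler proof in the literature.

The proof given here treats the whole principal part $S_q$ of $S$ at a pole $q$
at once. If $q$ has multiplicity $m$ and $p_1,\dots,p_m$ are the selected poles
nearest to it, we multiply $S_q$ by
\begin{align*}
  W(z)=\prod_{i=1}^m\frac{z-q}{z-p_i}
      =\prod_{i=1}^m\left(1+\frac{p_i-q}{z-p_i}\right).
\end{align*}
The first expression shows that $WS_q$ has only simple poles, and the second
shows that $W$ is close to $1$ on the unit circle when the $p_i$ are close to
$q$. Since $W$ is scalar, one estimate covers both norms and all matrix
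dimensions. A single averaging at the end makes the coefficients real. No
auxiliary lemma is needed, and no residue is computed.

The argument also proves more. The constants in \cite{Fi22a} depend on the
radius $r<1$ of a disk containing $\p$ and diverge as $r\to1$, and $D(\p)<1$ is
assumed. Our constants depend on $S$ alone, and $D(\p)$ is unrestricted. This
makes the passage to sequences of pole selections immediate. To cover the
remaining theorem of \cite{Fi22a}, we also reprove its bound for the Archimedes
spiral. There, a Taylor inequality for the sine replaces a monotonicity
argument that reads the sign of a second derivative from a plot
\cite[Lemma~5]{Fi22a}. Throughout, numbered references to \cite{Fi22a} and
\cite{Fi22b} are to the arXiv versions.

The ingredients are familiar. Moving a pole by cancellation is the principle of
lead and lag compensation, and the product inequality we use is a textbook one
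\cite[Lemma~15.3]{Ru87}. The choice of the $m$ nearest poles is that of
\cite{Fi22a}, where conjugate approximations are also averaged in the case of a
real pole. The quotient $W$ itself occurs in \cite[Lemmas~2 and~3]{Fi22b}.
There it serves to handle the synthesis constraints, and a bound on $W-1$ is
deduced from the estimates of \cite{Fi22a}. Our contribution is to build the
approximant from $W$, which makes those estimates unnecessary. More broadly,
rational approximation with prescribed poles is a classical subject
\cite{Wa69}, and the error from moving simple poles to a grid was studied in
\cite{Sh12}. The spiral selection is taken from earlier work credited in
\cite[Section~III-C]{Fi22a}. Up to scale it comes from a family of planar sets
that Marklof \cite{Ma20} proved to be uniformly discrete and relatively dense.

Section~\ref{sec:not} fixes notation, Section~\ref{sec:res} states the results,
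Section~\ref{sec:proof} proves them, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Notation}\label{sec:not}

We write $\D$, $\Dc$, and $\T$ for the open unit disk, its closure, and its
boundary. The cardinality of a finite set $\p$ is $|\p|$. For nonempty
$\p\subset\D$, the Hausdorff distance to $\Dc$ is
$d_H(\p,\Dc)=\sup_{z\in\Dc}\inf_{p\in\p}|z-p|$.

All transfer matrices have the same fixed dimensions. The space $\RH$ consists
of the strictly proper rational matrices with real coefficients and all poles
in $\D$. For a strictly proper rational matrix $F$ with poles in $\D$ and
possibly complex coefficients, set
\begin{align*}
  \|F\|_{\mathcal{H}_\infty}&=\max_{z\in\T}\|F(z)\|_2,\\
  \|F\|_{\mathcal{H}_2}^2&=\frac{1}{2\pi}\int_0^{2\pi}
     \|F(e^{i\theta})\|_{\mathrm F}^2\,d\theta,
\end{align*}
using the spectral and Frobenius norms. A statement involving $\nb{\cdot}$ is
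made for both $\bullet=2$ and $\bullet=\infty$. Directly from the definitions,
$\nb{wF}\le a\nb{F}$ whenever $w$ is scalar and $|w|\le a$ on $\T$.

For a finite set $\p\subset\D$, the space of simple pole approximations is
\begin{align*}
  \A(\p)=\bigg\{\sum_{p\in\p}\frac{G_p}{z-p}\in\RH\bigg\},
\end{align*}
where the $G_p$ range over constant complex matrices.

\section{Main Results}\label{sec:res}

\subsection{Approximation by Simple Poles}

Let $S\in\RH$. Since $0\in\A(\p)$ for every $\p$, we assume throughout that
$S\neq0$. Let $\q$ be the set of poles of $S$, let $m_q$ be the multiplicity of
$q\in\q$, and put $m_{\max}=\max_{q\in\q}m_q$. Then $S$ is the sum of its
principal parts:
\begin{align}
  S=\sum_{q\in\q}S_q,\qquad
  S_q(z)=\sum_{j=1}^{m_q}\frac{G^*_{(q,j)}}{(z-q)^j}.
  \label{eq:pfd}
\end{align}
Given a finite set $\p\subset\D$ with at least $m_{\max}$ elements, let $\p(q)$
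consist of the $m_q$ elements of $\p$ nearest to $q$, with ties broken
arbitrarily. These sets may overlap for different $q$. Following \cite{Fi22a},
define
\begin{align*}
  \hat d(q)=\max_{p\in\p(q)}|p-q|,\qquad D(\p)=\max_{q\in\q}\hat d(q).
\end{align*}
The hypotheses of \cite[Theorem~1]{Fi22a} are the following.

\vspace{4pt}
{\it
(A1) $|p|\le r$ for all $p\in\p$, where $r\in(0,1)$.

(A2) $|\p|\ge m_{\max}$.

(A3) $\overline p\in\p$ whenever $p\in\p$.

(A4) $D(\p)<1$.
}
\vspace{4pt}

We need only A2, which makes $D(\p)$ meaningful, and A3, which allows real
coefficients. Any bound on $D(\p)$ below is understood to include A2.

\begin{theorem}[Simple Pole Approximation]\label{thm:approx}
Let $S\in\RH$, and let $\p\subset\D$ be a finite set satisfying A2 and A3.
Then there exists $\hat S\in\A(\p)$ such that, in both norms,
\begin{align}
  \nb{\hat S-S}\le c_\bullet D(\p),\qquad
  c_\bullet=2\sum_{q\in\q}\frac{m_q\nb{S_q}}{1-|q|}.
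  \label{eq:main}
\end{align}
\end{theorem}

The constants $c_2$ and $c_\infty$ are determined by $\q$ and the
$G^*_{(q,j)}$. Theorem~\ref{thm:approx} therefore contains
\cite[Theorem~1]{Fi22a}, which asserts the same inequalities under A1--A4 for
some constants depending on $\q$, the $G^*_{(q,j)}$, and $r$.

The bound has the right form. Take $S=1/(z-q)$ and $\p=\{p\}$ with
$p,q\in(-1,1)$. The $\mathcal{H}_2$ inner product of $1/(z-p)$ and $1/(z-q)$ is
$1/(1-pq)$, so orthogonal projection gives
\begin{align*}
  \min_{\hat S\in\A(\p)}\|\hat S-S\|_{\mathcal{H}_2}
  =\frac{|p-q|}{1-pq}\,\|S\|_{\mathcal{H}_2}.
\end{align*}
As $p\to q$, the ratio of the bound \eqref{eq:main} to this minimum tends to
$2(1+|q|)<4$. Thus, for general pole selections, neither the linear order in
$D(\p)$ nor the order of the factor $1/(1-|q|)$ can be improved.

\subsection{Density and Uniform Convergence Rate}

We keep the terminology of \cite{Fi22a}. A \emph{sequence of poles} is a
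sequence of finite sets $\p_n\subset\D$ satisfying A3. It is
\emph{space-filling} if $d_H(\p_n,\Dc)\to0$. It exhibits \emph{geometric
convergence} if $D(\p_n)\to0$ for every $S\in\RH$. It has \emph{geometric
convergence rate} $n^{-k}$, where $k>0$, if for every $S\in\RH$ there are $a_S$
and $N_S$ such that
\begin{align}
  D(\p_n)\le a_S\,n^{-k}\qquad\text{for all } n\ge N_S.
  \label{eq:rate}
\end{align}
The next three statements recover Lemma~1 and Theorems~2 and~3 of
\cite{Fi22a}.

\begin{lemma}[Space-Filling Sequences]\label{lem:equiv}
For a sequence of poles, geometric convergence is equivalent to being
space-filling.
\end{lemma}

\begin{theorem}[Density]\label{thm:dens}
If $\{\p_n\}$ is a space-filling sequence of poles, then for every $S\in\RH$
there are $\hat S_n\in\A(\p_n)$ with $\nb{\hat S_n-S}\to0$. That is, the lower
and upper set limits of $\A(\p_n)$ in $\RH$ both equal $\RH$, in either norm.
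\end{theorem}

\begin{theorem}[Uniform Convergence Rate]\label{thm:conv}
Let $\{\p_n\}$ be a sequence of poles with geometric convergence rate $n^{-k}$,
and let $S\in\RH$. For every $n\ge N_S$ there is $\hat S_n\in\A(\p_n)$ with
\begin{align*}
  \nb{\hat S_n-S}\le c_\bullet a_S\,n^{-k}.
\end{align*}
\end{theorem}

\subsection{Archimedes Spiral Pole Selection}

For an integer $n\ge2$, the spiral and the pole selection of \cite{Fi22a} are
\begin{align}
  \begin{split}
  \gamma_n(x)&=\sqrt{x/n}\;e^{2i\sqrt{\pi x}},\qquad x\ge0,\\
  \p_n&=\big\{\gamma_n(k),\,\overline{\gamma_n(k)}:\ k=1,\dots,n-1\big\}.
  \end{split}
  \label{eq:poles}
\end{align}
The points $\gamma_n(1),\dots,\gamma_n(n-1)$ have distinct moduli, and none is
real because $\pi$ is irrational. Hence $|\p_n|=2n-2$, and $D(\p_n)$ is defined
exactly when $2n-2\ge m_{\max}$. The last two statements recover Theorem~4 and
Corollary~1 of \cite{Fi22a}.

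\begin{theorem}[Spiral Geometric Convergence Rate]\label{thm:spiral}
Let $S\in\RH$, and let $\p_n$ be given by \eqref{eq:poles}. Whenever
$2n-2\ge m_{\max}$,
\begin{align*}
  D(\p_n)\le(1+m_{\max})\sqrt{\pi/n}.
\end{align*}
In particular, $\{\p_n\}$ has geometric convergence rate $n^{-1/2}$ and is
space-filling.
\end{theorem}

\begin{corollary}[Spiral Approximation Rate]\label{cor:spiral}
In the setting of Theorem~\ref{thm:spiral}, whenever $2n-2\ge m_{\max}$ there
is $\hat S_n\in\A(\p_n)$ with
\begin{align*}
  \nb{\hat S_n-S}\le c_\bullet(1+m_{\max})\sqrt{\pi/n}.
\end{align*}
\end{corollary}

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Each principal part is multiplied by a scalar filter, or is discarded if the
selected poles are too far from it. We check that the result has simple poles,
bound its error, and then make it real.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
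For $q\in\q$, put $\epsilon_q=\hat d(q)/(1-|q|)$. If $m_q\epsilon_q<\frac12$,
let
\begin{align}
  W_q(z)=\prod_{p\in\p(q)}\frac{z-q}{z-p}
        =\prod_{p\in\p(q)}\left(1+\frac{p-q}{z-p}\right),
  \label{eq:W}
\end{align}
and otherwise let $W_q=0$. Set $R=\sum_{q\in\q}W_qS_q$.

\emph{Simple poles.}
By \eqref{eq:pfd}, $(z-q)^{m_q}S_q$ is a matrix polynomial of degree less than
$m_q$. So $W_qS_q$ is either zero or this polynomial divided by the $m_q$
distinct factors $z-p$, $p\in\p(q)$. Partial fractions give
$R=\sum_{p\in\p}H_p/(z-p)$ for some complex matrices $H_p$.

\emph{Error.}
We claim that $|W_q-1|\le2m_q\epsilon_q$ on $\T$. This is clear if
$m_q\epsilon_q\ge\frac12$. Otherwise, for $z\in\T$ and $p\in\p(q)$,
\begin{align*}
  \left|\frac{p-q}{z-p}\right|
  \le\frac{\hat d(q)}{1-|q|-\hat d(q)}
  =\frac{\epsilon_q}{1-\epsilon_q}.
\end{align*}
Expanding a product shows that $|\prod(1+u_i)-1|\le\prod(1+|u_i|)-1$. With
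Bernoulli's inequality, this gives
\begin{align*}
  |W_q(z)-1|\le\frac{1}{(1-\epsilon_q)^{m_q}}-1
  \le\frac{m_q\epsilon_q}{1-m_q\epsilon_q}\le2m_q\epsilon_q,
\end{align*}
as claimed. Since $R-S=\sum_{q\in\q}(W_q-1)S_q$,
\begin{align*}
  \nb{R-S}\le\sum_{q\in\q}2m_q\epsilon_q\nb{S_q}\le c_\bullet D(\p).
\end{align*}

\emph{Real coefficients.}
Let $F^\sharp(z)=\overline{F(\overline z)}$, with entrywise conjugation. This
operation conjugates the coefficients of $F$, preserves both norms, and fixes
$S$. By A3, $R^\sharp=\sum_{p\in\p}\overline{H_p}/(z-\overline p)$ is again a
sum of simple poles in $\p$. The average $\hat S=\frac12(R+R^\sharp)$ is fixed
by $\sharp$, so it is real and belongs to $\A(\p)$. Finally,
\begin{align*}
  \nb{\hat S-S}&=\tfrac12\nb{(R-S)+(R-S)^\sharp}\\
  &\le\nb{R-S}\le c_\bullet D(\p).\qedhere
\end{align*}
\end{proof}

For the theorem as stated in \cite{Fi22a}, even the case distinction can be
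omitted. Define $W_q$ by \eqref{eq:W} for every $q$. Then on $\T$,
\begin{align*}
  |W_q-1|&\overset{\text{A1}}{\le}
  \left(1+\frac{D(\p)}{1-r}\right)^{m_q}-1\\
  &\overset{\text{A4}}{\le}\left(1+\frac{1}{1-r}\right)^{m_q}D(\p),
\end{align*}
and this estimate takes the place of the claim. The case distinction serves
only to remove A1 and A4.

The proof uses just two properties of $\T$: it is symmetric under conjugation,
and its distance from $q$ is $1-|q|$. It therefore applies unchanged in
continuous time, the setting of \cite[Theorem~4]{Du24}, with poles in the open
left half-plane, norms taken on the imaginary axis, and $|\mathrm{Re}\,q|$ in
place of $1-|q|$.

\subsection{Proofs of Theorem~\ref{thm:dens} and Theorem~\ref{thm:conv}}

Because $c_\bullet$ does not depend on the pole selection,
Theorem~\ref{thm:approx} applies directly along any sequence of poles. It
remains only to relate $D(\p_n)$ to the Hausdorff distance.

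\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
Suppose that $\{\p_n\}$ is space-filling, and fix $S$ and $\epsilon>0$. For
each $q\in\q$, choose $m_q$ disjoint open disks inside
$\{z\in\D:|z-q|<\epsilon\}$. Once $d_H(\p_n,\Dc)$ is smaller than the radii of
these finitely many disks, each of them contains a point of $\p_n$. Then A2
holds and $D(\p_n)\le\epsilon$.

Conversely, suppose geometric convergence and fix $\epsilon>0$. Choose a finite
set $\q\subset\D$, closed under conjugation, with $d_H(\q,\Dc)\le\epsilon$. Let
$S=\sum_{q\in\q}M/(z-q)$ for a nonzero real matrix $M$. For this $S$ and all
large $n$, we have $d_H(\p_n,\Dc)\le\epsilon+D(\p_n)\le2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dens}]
By Lemma~\ref{lem:equiv}, A2 holds for all large $n$ and $D(\p_n)\to0$. Take
$\hat S_n$ from Theorem~\ref{thm:approx} when A2 holds, and $\hat S_n=0$
otherwise. Then \eqref{eq:main} gives $\nb{\hat S_n-S}\to0$. So the lower set
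limit is all of $\RH$, and the upper set limit contains the lower one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Substitute \eqref{eq:rate} into \eqref{eq:main}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:spiral} and Corollary~\ref{cor:spiral}}

Fix $n\ge2$, and write $\gamma=\gamma_n$ and $h=\sqrt{\pi/n}$. As in
\cite{Fi22a}, we move radially from a pole of $S$ to the spiral and then follow
the spiral. One chord estimate controls every step along the spiral, including
those near the origin.

\begin{lemma}\label{lem:chord}
If $x,y\ge0$ and $|x-y|\le1$, then $|\gamma(x)-\gamma(y)|\le h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
We may assume $x>y$. Put $s=\sqrt{\pi x}+\sqrt{\pi y}$ and
$u=\sqrt{\pi x}-\sqrt{\pi y}$. Then $0<u\le s$ and $su=\pi(x-y)\le\pi$, so
$u^2\le\pi$. By \eqref{eq:poles},
\begin{align*}
  \gamma(x)-\gamma(y)
  &=\frac{(s+u)e^{i(s+u)}-(s-u)e^{i(s-u)}}{2\sqrt{\pi n}}\\
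  &=\frac{e^{is}\,(u\cos u+is\sin u)}{\sqrt{\pi n}}.
\end{align*}
Since $0<u\le\sqrt\pi$, the Taylor bound for the sine gives
\begin{align*}
  \left(\frac{\sin u}{u}\right)^2\le\frac{\sin u}{u}
  \le1-\frac{u^2}{6}+\frac{u^4}{120}\le1-\frac{u^2}{9}.
\end{align*}
Using $s\le\pi/u$ and $\pi^2>9$, we conclude that
\begin{align*}
  \pi n\,|\gamma(x)-\gamma(y)|^2
  \le u^2+\pi^2\left(1-\frac{u^2}{9}\right)\le\pi^2,
\end{align*}
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spiral}]
Fix $q\in\q$ and let $m=m_q$. We show that $\hat d(q)\le(m+1)h$. If $m\ge n$,
then $(m+1)h\ge2\sqrt\pi$ exceeds the diameter of $\D$, and there is nothing to
prove. So let $m\le n-1$.

Write $q=|q|e^{i\phi}$ with $\phi\in[0,2\pi)$. The spiral meets the ray of
angle $\phi$ at radius $0$ and at the radii $(\ell+\phi/(2\pi))h$ for
$\ell=0,1,\dots$. Consecutive radii in this list differ by at most $h$. The
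largest one not exceeding $|q|$ therefore gives a point $\gamma(x)$ with
$|q-\gamma(x)|\le h$. Moreover $x\in[0,n)$, because $|\gamma(x)|\le|q|<1$.

The integer $k_0=\max\{1,\lfloor x\rfloor\}$ lies in $\{1,\dots,n-1\}$ and
satisfies $|x-k_0|\le1$. Choose $m$ consecutive integers in $\{1,\dots,n-1\}$
that include $k_0$. Each such integer $k$ satisfies $|x-k|\le m$. Dividing the
interval between $x$ and $k$ into $m$ equal parts gives
\begin{align*}
  |q-\gamma(k)|\le h+|\gamma(x)-\gamma(k)|
  \overset{\text{Lemma~\ref{lem:chord}}}{\le}(m+1)h.
\end{align*}
These $\gamma(k)$ are $m$ distinct points of $\p_n$, so $\hat d(q)\le(m+1)h$.
Maximizing over $q$ proves the bound on $D(\p_n)$, and hence the rate. The
space-filling property follows from Lemma~\ref{lem:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spiral}]
Substitute the bound of Theorem~\ref{thm:spiral} into \eqref{eq:main}.
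\end{proof}

\section{Conclusion}\label{sec:con}

The SPA error bound for stable, strictly proper, real rational transfer
matrices was derived from one pole-zero cancellation per principal part, one
product estimate, and one averaging. The stable pole selection need only be
closed under conjugation and have at least $m_{\max}$ elements, and the
constants depend on the approximated transfer function alone. The density,
convergence rate, and spiral results of \cite{Fi22a} were recovered as well.

At repeated poles our approximant generally differs from that of \cite{Fi22a}.
The suboptimality analysis in \cite{Fi22b} uses the specific coefficients of
the latter and has not been reproved here. Whether cancellation also shortens
that analysis is a natural question for future work.

\begin{thebibliography}{9}

\bibitem{An19}
J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni, ``System level synthesis,''
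\emph{Annual Reviews in Control}, vol.~47, pp.~364--393, 2019.

\bibitem{Fi22a}
M.~W. Fisher, G.~Hug, and F.~D\"orfler, ``Approximation by simple poles --
Part~I: Density and geometric convergence rate in Hardy space,'' \emph{IEEE
Trans. Autom. Control}, vol.~69, no.~8, pp.~4894--4909, 2024.
arXiv:2207.03982, 2022.

\bibitem{Fi22b}
M.~W. Fisher, G.~Hug, and F.~D\"orfler, ``Approximation by simple poles --
Part~II: System level synthesis beyond finite impulse response,''
arXiv:2203.16765, 2022.

\bibitem{Du24}
Y.~Du and J.~S. Li, ``Distributed continuous-time control via system level
synthesis,'' arXiv:2410.08135, 2024.

\bibitem{Ru87}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd~ed. McGraw-Hill, 1987.

\bibitem{Wa69}
J.~L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the
Complex Domain}, 5th~ed. American Mathematical Society, 1969.

\bibitem{Sh12}
P.~Shah, B.~N. Bhaskar, G.~Tang, and B.~Recht, ``Linear system identification
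via atomic norm regularization,'' arXiv:1204.0590, 2012.

\bibitem{Ma20}
J.~Marklof, ``Delone sets generated by square roots,'' arXiv:2003.08319, 2020.

\end{thebibliography}

\end{document}
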